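# Sharp Distortion Laws for Multi-Basis Few-Spikes Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-spikes (FS) neurons let a converted Transformer pass each activation as a short spike train. Activations are mostly small and occasionally large, so one would like trained thresholds, or several parallel bases, to place resolution where the inputs are. We study how far this is possible. We consider the mean squared error of recovering a nonnegative input with a bounded nonincreasing density from $N$ bases of $T$ timesteps, with $N$ fixed and $T\to\infty$.

For a standard half-normal input, the optimum over all real thresholds, resets and decoders is asymptotic to $\frac16 4^{-T}\ln^{(N)}(4^T)$, where $\ln^{(N)}$ is the $N$-fold logarithm. For a power-law tail of index $p>2$, the optimum over positive thresholds and nonnegative resets is $4^{-(1-(2/p)^N+o(1))T}$. Exponential decay bases attain both laws when each has its own amplitude and bias. With one shared amplitude and no bias, any fixed number of such bases has the error order of a single basis in the first case, and its exponent in the second. Negative thresholds strictly improve the one-basis exponent when $p<2\log_2 3$.

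## 1 Introduction

ANN-to-SNN conversion replaces the real activations of a trained network by binary spike trains. The FS neuron (Stöckl and Maass 2021) does this with time-varying thresholds and resets, and it can distinguish $2^T$ inputs in $T$ timesteps. Wang et al. (2025) run several FS units with exponentially decaying parameters side by side, and use the resulting Multi-basis Exponential Decay (MBE) neuron to convert Transformers. Every product in their attention, Softmax and LayerNorm modules starts from neurons that approximate the identity.

Two of their observations are in tension. The inputs of Transformer nonlinearities cluster around zero, which calls for fine resolution there. Yet the identity neuron must also cover large values: they attribute the fall of ViT-M/16 to 21.99% accuracy at $T=10$ to an identity range of $[0,62]$. An ordinary quantizer handles this by *companding*, that is, by using short cells where the density is high and long cells in the tail. This suggests a question:

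> Can a few-spikes neuron compand, and what is each additional basis worth?

Counting spike trains does not answer it, because $2^T$ freely placed cells would give error $O(4^{-T})$. What matters is where the dynamics allow the cells to lie. In this paper we show that one basis cannot concentrate its cells, and we deduce the value of further bases. All distortion results concern nonnegative inputs with a bounded nonincreasing density, as $T\to\infty$. Our contributions are the following.

- We prove a flatness theorem for arbitrary real schedules. A basis that resolves a total length $L$ to exponentially fine precision has essentially at most $2^T/L$ cells per unit length everywhere. On bounded inputs, no FS neuron asymptotically beats the uniform quantizer.
- For Gaussian, exponential and other Weibull-type tails, we find the optimal error, including its constant, for every fixed $N$ and all real schedules. Each basis applies one more logarithm to the excess over $4^{-T}$. Removing the excess takes $(1+o(1))\log^*T$ bases.
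- For power-law tails of index $p>2$, positive thresholds and nonnegative resets, we find the exact error exponent $1-(2/p)^N$.
- We identify which design choices matter. For fixed $N$, a shared amplitude without bias forfeits these gains. For $N=1$ and $p<2\log_2 3$, negative thresholds beat the power-law exponent.

## 2 Related Work

Earlier work falls into two groups, according to whether the encoder is a spiking neuron or a general quantizer.

***Spiking encoders.*** Stöckl and Maass (2021) give the binary schedule for ReLU, and weight the training loss of other FS neurons toward frequent inputs. Wang et al. (2025) state upper bounds with terms of order $1/T$ and $1/(NT)$. Chen, Song and Sun (2025) use separate sub-neurons for ordinary activations and outliers. Nguyen et al. (2025) and Dold, Elbrächter and Petersen (2026) bound the number of input regions in other spiking models. We know of no earlier lower bound on where the regions of an FS neuron can be placed.

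***Scalar quantizers.*** If a density $f$ has a finite moment of some order above two, the best quantizer with $2^T$ levels has error asymptotic to $\frac1{12}(\int f^{1/3})^3\,4^{-T}$ (Panter and Dite 1951; Graf and Luschgy 2000). Hui and Neuhoff (2001) determined the larger error of the best *uniform* quantizer for many unbounded densities, and our upper bounds for $N=1$ are of that known kind. Piecewise uniform quantization is classical (Gray and Neuhoff 1998) and is used for neural networks (Fang et al. 2020). Our main construction is a spiking version of it. The main new content is the matching lower bounds over entire classes of schedules.

The flatness theorem is related in spirit to the trade-off between the concentration and the number of subset sums (Nederlof et al. 2021; Jain, Sah and Sawhney 2021). Those results compare exponential rates, whereas we need a sharp constant. Our proofs use none of the cited theorems.

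## 3 Preliminary & Problem Analysis

### 3.1 Preliminary

A *basis* is an FS unit with thresholds $h_t$ (written $V_{th}[t]$ by Wang et al.) and resets $r_t$. On input $x$ it runs
$$u_0=x,\qquad s_t=\mathbf 1[u_t\ge h_t],\qquad u_{t+1}=u_t-r_ts_t\qquad(0\le t<T).$$
A *neuron* consists of $N$ bases that receive the same input, together with a decoder $\hat x$. The usual decoder is linear, $\hat x=\sum_{n,t}d_{n,t}s_{n,t}$. Our lower bounds allow any function of the spike trains. The error is $\mathcal E=\mathbb E(X-\hat x)^2$.

We write $D_{N,T}\le D^+_{N,T}\le D^{\rm mbe}_{N,T}$ for the infimum of $\mathcal E$ over three classes:

- $D_{N,T}$: all real thresholds and resets.
- $D^+_{N,T}$: thresholds $h_t>0$ and resets $r_t\ge0$.
- $D^{\rm mbe}_{N,T}$: $h_{n,t}=\alpha a_n^t$ and $r_{n,t}=\alpha b_n^t$, with $a_n,b_n\in(0,1]$ and one amplitude $\alpha>0$. This is the MBE parameterization as written in the main text of Wang et al.

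Throughout, $X\ge0$ has a bounded nonincreasing density $f$ of one of three types:

- **(B)** $f$ is positive on $[0,R)$ and zero beyond $R$.
- **(L)** $-\ln f(x)\sim(x/\sigma)^\kappa$ as $x\to\infty$, with $\sigma,\kappa>0$.
- **(H)** $f(x)=x^{-p-1+o(1)}$ as $x\to\infty$, with $p>2$.

### 3.2 Problem Analysis

The real inputs on which a basis emits a given train form an interval, which we call a *cell*. The set that the basis resolves at scale $\delta$ is
$$G(\delta)=\{x\in\mathbb R:\ x\text{ and }x+\delta\text{ give different trains}\}.$$
We write $|\cdot|$ for length.

**Theorem 1 (Flatness).** *For every $\gamma\in(0,\frac12]$ there are $c\in(0,\frac14)$ and $T_0$ with the following property. Let a basis with arbitrary real parameters have $T\ge T_0$ steps and* reach *$L:=|G(2^{-\gamma T})|\ge1$. Then every bounded interval $I$ meets at most*
$$2^T\Big((1+\gamma)\frac{|I|}{L}+e^{-cT}\Big)$$
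*cells.* The proof is in Appendix A.

To produce nearly $2^T$ cells, most thresholds must cut almost all the pieces formed so far. This forces typical pieces to cover nearly the whole range of potentials that is still being resolved. A favored part of the input range is therefore divided no more finely than the rest.

**Corollary 1 (No Companding).** *Under (B), $D_{1,T}\sim\frac{R^2}{12}4^{-T}$.* The proof is in Appendix B.

For one basis, the asymptotic error depends only on the range, however strongly the input concentrates near zero.

## 4 Method

Since one basis is flat, different bases should serve different ranges. We first define such a neuron and then state its optimality.

### 4.1 Staggered Exponential Decay Neuron

Choose $0=R_0<R_1<\dots<R_N$. Put $\Delta_n=(R_n-R_{n-1})/(2^T-1)$ and
$$r_{n,t}=d_{n,t}=2^{T-1-t}\Delta_n,\qquad h_{n,t}=r_{n,t}+R_{n-1}-\Delta_n/2 .$$
Basis $n$ is the binary FS neuron with its own amplitude and input bias, and its thresholds are positive. It clips $x-R_{n-1}$ to $[0,R_n-R_{n-1}]$ and rounds to the nearest multiple of $\Delta_n$.

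The sum of the outputs is within $\Delta_n/2$ of $x$ on $[R_{n-1},R_n)$, and equals $R_N$ beyond $R_N$. Hence
$$\mathcal E\le\frac{\Delta_1^2}{12}\big(1+\Delta_1f(0)\big)+4^{-T}\sum_{n=2}^N(R_n-R_{n-1})^2\,\mathbb P(R_{n-1}\le X<R_n)+\mathbb E[X^2;X\ge R_N].\tag{1}$$
For the first term, the squared rounding error integrates to $\Delta_1^3/12$ over each grid interval, and $\sum_{j\ge0}\Delta_1f(j\Delta_1)\le1+\Delta_1f(0)$.

**Approximation Error Analysis.** Let $\log^*T$ be the number of times that $\ln$ must be applied to $T$ to reach a value at most 1.

**Theorem 2 (Light Tails).** *Assume (L).*

*(a) For fixed $N$,*
$$D_{N,T}\sim\frac{\sigma^2}{12}\,4^{-T}\times\begin{cases}(T\ln4)^{2/\kappa},&N=1,\\[2pt] \big(\tfrac2\kappa\ln^{(N-1)}T\big)^{2/\kappa},&N\ge2.\end{cases}$$

*(b) For fixed $C>0$, the least $N$ with $D_{N,T}\le C4^{-T}$ is $(1+o(1))\log^*T$.*

*Staggered neurons attain both statements.* The proof is in Appendix C.

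The standard half-normal law has $\kappa=2$ and $\sigma^2=2$, which gives the formula in the abstract.

**Theorem 3 (Heavy Tails).** *Under (H), for fixed $N$,*
$$D^+_{N,T}=4^{-(1-(2/p)^N+o(1))T},$$
*and staggered neurons attain this rate.* The proof is in Appendix D.

In these settings, training all $3NT$ parameters freely within the stated class, even with a nonlinear decoder, gains nothing at the stated precision over choosing $N$ breakpoints.

### 4.2 Consequences for Conversion

**Multiplication.** Let $X,Y$ be independent with density $f$ and second moment $m_2$, and let them be encoded separately as $s,s'$. The best estimate of $XY$ is $\mathbb E[X|s]\,\mathbb E[Y|s']$. Its error, optimized over the encoders, is $m_2^2-(m_2-D)^2\sim2m_2D$, where $D$ is the optimum of the class in use.

The spike product of Wang et al. multiplies two linear outputs. If each has error $\mathcal E$, the triangle inequality bounds the product's error by $(2\sqrt{m_2\mathcal E}+\mathcal E)^2$. The orders and exponents above therefore also govern multiplication.

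**Nonlinear Activations.** GELU has derivative at least $\frac12$ on $[0,\infty)$. Its variance given the spike trains is thus at least a quarter of that of $X$. Every lower bound in this paper holds for GELU with a factor $\frac14$.

## 5 Comparative and Ablation Study

The comparisons in this section are analytical. We report no experiments.

**Shared Amplitude.** We first remove the separate amplitudes and biases.

**Theorem 4 (MBE Parameterization).** *Fix $N$. Under (L), $D^{\rm mbe}_{N,T}=\Theta(T^{2/\kappa}4^{-T})$. Under (H), $D^{\rm mbe}_{N,T}=4^{-(1-2/p+o(1))T}$.* The proof is in Appendix E.

The implied constants depend on $N$ and $f$. The table compares error orders for a half-normal input, and exponents $\lambda$ in $4^{-(\lambda+o(1))T}$ for a tail of index 4.

| Encoder | Half-normal, order of $4^T\mathcal E$ | $p=4$, exponent $\lambda$ |
|---|---|---|
| One basis, positive schedule | $T$ | $1/2$ |
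| Four bases, MBE parameterization | $T$ | $1/2$ |
| Two staggered bases | $\ln T$ | $3/4$ |
| Four staggered bases | $\ln\ln\ln T$ | $15/16$ |
| Unconstrained $T$-bit quantizer | $1$ | $1$ |

**Negative Thresholds.** Theorem 2 needs no sign condition. The condition in Theorem 3 cannot be dropped in general.

**Theorem 5 (Real Schedules).** *Assume (H).*

*(a) For every fixed $N$, $\liminf_{T\to\infty}T^{-1}\ln(4^TD_{N,T})>0$.*

*(b) If $p<2\log_23$, there is $\lambda>1-2/p$ with $D_{1,T}\le4^{-(\lambda+o(1))T}$. Positive resets and a linear decoder with a constant term suffice.*

The proof is in Appendix F. In (b), two steps produce one balanced ternary digit. The middle digit has two spike patterns, and the choice between them carries an extra bit about small inputs.

## 6 Energy Estimation

Staggered basis $n$ is silent when $x<R_{n-1}$. The expected number of spikes is therefore at most $T\sum_{n=1}^N\mathbb P(X\ge R_{n-1})$. In Theorems 2(a) and 3 we have $R_1\to\infty$, so the $N-1$ additional bases together emit $o(T)$ spikes on average. Their threshold comparisons must still be performed.

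## 7 Conclusion

A single FS neuron asymptotically cannot exploit the shape of a bounded or Weibull-type nonincreasing density beyond choosing its range. Each further basis contributes one logarithm for Weibull-type tails. For power-law tails and positive schedules, it multiplies the deficit in the exponent by $2/p$. Exponential decay attains these limits once each basis has its own amplitude and bias.

The lower bounds are asymptotic, and our constant $c$ is too small to certify anything at $T=16$. We have not determined the exact exponent for real schedules under (H).

## Appendix A: Proof of Theorem 1

Fix a basis and any $\delta>0$. Let $G_t$ be the set resolved at scale $\delta$ by the steps $t,\dots,T-1$ alone, and put $\ell_t=|G_t|+\delta$. Then $\ell_T=\delta$ and $\ell_0\ge|G(\delta)|$.

If $u\in G_t$, one of three cases holds:

1. Neither $u$ nor $u+\delta$ fires at step $t$, and $u\in G_{t+1}$.
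2. $u\in[h_t-\delta,h_t)$.
3. Both fire, and $u-r_t\in G_{t+1}$.

Hence
$$\ell_t\le2\ell_{t+1}.\tag{2}$$
If all thresholds are positive, a nonpositive potential never fires. The first two cases then lie in $(-\delta,h_t)$, which gives a bound used in Appendices D and E:
$$\ell_t\le\ell_{t+1}+h_t+\delta.\tag{3}$$

Now take $\delta=2^{-\gamma T}$, $A=2(1+\gamma)/\gamma$ and $T_0=k=\lceil4\gamma^{-1}\log_2A\rceil$. Split the steps into $\lceil T/k\rceil$ consecutive blocks of length at most $k$. Call the block $t,\dots,t+j-1$ *expanding* if $\ell_t\ge A\ell_{t+j}$.

**Many blocks expand.** Suppose that $W$ blocks expand. By (2) and $L\ge1$,
$$2^{\gamma T}\le\ell_0/\ell_T\le2^{kW}A^{2T/k}\le2^{kW+\gamma T/2}.$$
So $W\ge\gamma T/(2k)$.

**Fully split pieces are long.** The first $t$ spikes divide $I$ into $n_t$ nonempty intervals, called pieces. On each piece, $u_t$ equals $x$ minus a constant.

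Suppose that a piece shows all $2^j$ patterns during the block $t,\dots,t+j-1$. Then its potentials at time $t$ include some $v_0$ that is silent throughout the block, and some $v_1>v_0$ that fires throughout. Every potential below $v_0$ is also silent, and every potential above $v_1$ also fires throughout.

Thus $G_t\cap(-\infty,v_0-\delta]$ lies in $G_{t+j}$, and $G_t\cap[v_1,\infty)$ lies in a translate of $G_{t+j}$. This gives $\ell_t\le2\ell_{t+j}+v_1-v_0$. If the block expands, then by (2) the piece has length at least
$$\ell_t-2\ell_{t+j}\ge\frac{\ell_t}{1+\gamma}\ge\frac{2^{-t}L}{1+\gamma}.$$

**Counting.** Put $\mu=(1+\gamma)|I|/L$. The pieces are disjoint, so in an expanding block at most $2^t\mu$ of them show all patterns. Therefore
$$n_{t+j}\le(2^j-1)n_t+2^t\mu .$$
With $\pi_t=2^{-t}n_t$, this reads $\pi_{t+j}-\mu\le(1-2^{-j})(\pi_t-\mu)$. In every block $\pi_{t+j}\le\pi_t$, and $\pi_0=1$. Hence
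$$\pi_T\le\mu+(1-2^{-k})^W\le\mu+e^{-cT},\qquad c=\frac{\gamma2^{-k}}{2k}.\qquad\blacksquare$$

## Appendix B: From Cells to Error

The set $G(\delta)$ is the union of the intervals $[z-\delta,z)$ over the cell boundaries $z$. So it grows with $\delta$. Also, $|G(\delta)\cap[0,R]|$ is at most $\delta$ times the number of cells that meet $[0,R+\delta]$.

**Lemma 1.** *For $R,\delta>0$, let $U$ be the set of points of $[0,R]$ that no basis resolves at scale $\delta$. Then $\mathcal E\ge\frac14\delta^2f(R+\delta)\,|U|$.*

*Proof.* Write $e(x)=x-\hat x(x)$. For $x\in U$, the decoder agrees at $x$ and $x+\delta$, so $e(x)^2+e(x+\delta)^2\ge\delta^2/2$. Integrating over $U$ gives $2\int_0^{R+\delta}e^2\ge|U|\delta^2/2$. Now use that $f$ is nonincreasing. ∎

**Lemma 2.** *Let $M(x)$ be the sum over the bases of the number of cells that meet $[0,x]$. Suppose that a sequence of neurons and numbers $\rho=\rho(T)>0$ satisfy $\limsup\rho2^{-T}M(x)\le Cx$ for every $x>0$. Then $\liminf4^T\mathcal E/\rho^2\ge1/(12C^2)$.*

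*Proof.* The range $[0,x]$ splits into at most $M(x)$ intervals on which the decoder is constant. An interval of length $l$ contributes at least $l^3/12$ to $\int e^2$. By convexity, $\int_0^xe^2\ge x^3/(12M(x)^2)$.

Write $f(y)=\nu((y,\infty))$ almost everywhere, where $\nu$ is a measure with $\int x\,d\nu=1$. Then $\mathcal E=\int(\int_0^xe^2)\,d\nu(x)$, and Fatou's lemma gives the claim. ∎

**Proof of Corollary 1.** The upper bound is (1) with $R_1=R$. For the lower bound, rescale so that $R=2$, and consider neurons with $\mathcal E=O(4^{-T})$. Apply Lemma 1 on $[0,R']$, for any $R'<R$, with $\delta=2^{-\gamma T}$. It gives $|U|\to0$, so the reach is at least $R-o(1)$. By Theorem 1, Lemma 2 applies with $\rho=R$ and $C=1+\gamma$. Let $\gamma\to0$. ∎

Under (L) or (H), define the nondecreasing function
$$\phi(s)=\ln\frac{(s+3)^2}{f(s+3)}.$$
Fix $\gamma$, and take $c,T_0$ from Theorem 1. Order the bases by reach, $L_1\le\dots\le L_N$. Put $S_n=L_1+\dots+L_n$, $S_0=0$ and $K=4^T\mathcal E$.

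**Lemma 3.** *For $T\ge T_0$ and every $N$,*
$$\phi(S_N)\ge(1-\gamma)T\ln4-\ln(4K),\tag{4}$$
$$\min\{L_{n+1},e^{cT}\}\le\max\big\{1,\ 6N\sqrt K\,e^{\phi(S_n)/2}\big\}\qquad(0\le n<N).\tag{5}$$

*Proof.* For (4), apply Lemma 1 with $R=S_N+1$ and $\delta=2^{-\gamma T}$, for which $|U|\ge1$.

For (5), let $\Lambda$ be the left side, and assume $\Lambda\ge1$. Take
$$R=S_n+2,\qquad\delta=\frac{\Lambda2^{-T}}{3N(R+1)}.$$
Since $c<\frac14$, we have $\delta\le2^{-T/2}\le2^{-\gamma T}$. So the first $n$ bases resolve a total length at most $S_n$. By Theorem 1, each other basis resolves within $[0,R]$ a length at most
$$\delta\,2^T\,\frac{2(R+1)+1}{\Lambda}\le\frac1N.$$
Thus $|U|\ge1$, and Lemma 1 gives $K\ge\Lambda^2e^{-\phi(S_n)}/(36N^2)$. ∎

## Appendix C: Proof of Theorem 2

Rescale so that $\sigma=1$. Then $\phi(s)\sim s^\kappa$. Both $\mathbb P(X\ge R)$ and $\mathbb E[X^2;X\ge R]$ are $\exp(-(1+o(1))R^\kappa)$.

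Define
$$\rho_N=(T\ln4)^{1/\kappa},\qquad\rho_n=(2\ln\rho_{n+1})^{1/\kappa}\quad(1\le n<N).$$
Each $\rho_n$ tends to infinity, and $\rho_n=\rho_{n+1}^{o(1)}$. Part (a) is equivalent to $4^TD_{N,T}\sim\rho_1^2/12$.

**Upper bound in (a).** Take $R_n=(1+\gamma)\rho_n$ in (1). For $n\ge2$,
$$R_n^2\,\mathbb P(X\ge R_{n-1})=\rho_n^{\,2-2(1+\gamma)^\kappa+o(1)}\to0.$$
The last term of (1) is $o(4^{-T})$. So $4^T\mathcal E\le((1+\gamma)^2+o(1))\rho_1^2/12$. Let $\gamma\to0$.

**Lower bound in (a).** We may assume $K\le\rho_1^2$. By (4), $S_N\ge(1-\gamma-o(1))^{1/\kappa}\rho_N$.

Suppose that $1\le n<N$ and $S_{n+1}=\Omega(\rho_{n+1})$. Then $L_{n+1}\ge S_{n+1}/N=\Omega(\rho_{n+1})$. Since $\rho_{n+1}=o(e^{cT})$, (5) gives
$$\phi(S_n)\ge2\ln\rho_{n+1}-2\ln\rho_1-O(1)=(1-o(1))\rho_n^\kappa .$$
Hence $S_n\ge(1-o(1))\rho_n$.

By downward induction, $L_1\ge(1-\gamma-o(1))^{1/\kappa}\rho_1$, and $L_n/\rho_1\to\infty$ for $n\ge2$. Theorem 1 applies to every basis and gives
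$$2^{-T}M(x)\le(1+\gamma)x\sum_n\frac1{L_n}+Ne^{-cT}.$$
So Lemma 2 applies with $\rho=\rho_1$ and $C=(1+\gamma)(1-\gamma)^{-1/\kappa}$. Let $\gamma\to0$.

**Upper bound in (b).** Take a large constant $Q_0$, and put $Q_{j+1}=\exp(Q_j^\kappa/4)\ge2Q_j$. Stop at the first $J$ with $Q_J^\kappa\ge2T$. The numbers $y_j=Q_j^{\kappa/2}$ satisfy $y_{j+1}=\exp(\kappa y_j^2/8)\ge e^{y_j}$, so $J\le\log^*T+O(1)$.

Use the $Q_j$ as breakpoints, and divide $[0,Q_0]$ into a constant number of short segments. We have $Q_{j+1}^2\,\mathbb P(X\ge Q_j)\le1/Q_{j+1}$, and these terms sum to at most $1/Q_0$. The last term of (1) is at most $e^{-3T/2}=o(4^{-T})$. With $Q_0$ large enough and the segments short enough, (1) is at most $C4^{-T}$ for large $T$.

**Lower bound in (b).** Take a neuron with $K\le2C$, and set $\gamma=\frac12$ and $\beta=\max\{\kappa,1\}$. The constants below do not depend on $N$ or $T$. Let $n^*$ be the first $n$ with $L_n\ge e^{cT}$, or $N$ if there is none. Put
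$$z_n=N+\sum_{m\le n}\min\{L_m,e^{cT}\}.$$
Either by the definition of $n^*$ or by (4), $z_{n^*}=\Omega(T^{1/\kappa})$.

For $n<n^*$ we have $z_n=N+S_n$. So (5) gives $z_{n+1}\le\exp(C'z_n^\beta)$ for a constant $C'\ge1$. Put $B=2\beta C'$ and $y_n=Bz_n^\beta\ge B$. Then $y_{n+1}\le Be^{y_n/2}\le e^{y_n}$.

Since $y_0=BN^\beta$ and $n^*\le N$, it follows that $\log^*T\le N+\log^*N+O(1)$. Hence $N\ge(1-o(1))\log^*T$. ∎

## Appendix D: Proof of Theorem 3

Put $q=p/2>1$. Under (H), $\mathbb P(X\ge R)=R^{-p+o(1)}$ and $\mathbb E[X^2;X\ge R]=R^{2-p+o(1)}$.

**Upper bound.** Let $\lambda=1-q^{-N}$, $x_0=0$ and $x_n=qx_{n-1}+1-\lambda$. Then $x_N=\lambda/(q-1)$. With $R_n=2^{x_nT}$ for $n\ge1$, every term of (1) is at most $4^{-(\lambda+o(1))T}$.

**Resolution needs thresholds.** Let a basis have $h_t>0$ and $r_t\ge0$. Let $\delta\le H\le R$, and suppose that $m$ thresholds lie in $(H,R]$. We claim that
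$$|G(\delta)\cap[0,R-\delta]|\le3HT\,2^m.\tag{6}$$
Potentials never increase, so steps with $h_t>R$ never fire on inputs at most $R$. Delete these steps. Apply (3) to the steps with $h_t\le H$, and (2) to the other $m$ steps. This gives $\ell_0\le2^m(\delta+2HT)$, which proves (6).

**Assigning scales to bases.** Suppose that $\mathcal E\le4^{-\lambda'T}$ for infinitely many $T$, and fix $0<\lambda<\lambda'$. Put $\xi_*=\lambda/(q-1)$. Fix an integer $J$, and let
$$\epsilon=\xi_*/J,\qquad\xi_j=j\epsilon\quad(0\le j\le J),\qquad I_j=(q\xi_j-\lambda,\ \xi_j]\quad(0\le j<J).$$

For $j<J$, take $R=2^{\xi_jT}$ and $\delta=2^{(q\xi_j-\lambda)T}=o(R)$. Lemma 1 on $[0,R-\delta]$ gives
$$|U|\le\frac{4\mathcal E}{\delta^2f(R)}\le R\,4^{-(\lambda'-\lambda+o(1))T}=o(R).$$
So some basis resolves a length at least $R/(2N)$ there. Assign $I_j$ to that basis. By (6), every interval $(y,\xi_j]\subseteq I_j$ contains at least $(\xi_j-y)T-\log_2(6NT)$ of its numbers $T^{-1}\log_2h_t$, counted with multiplicity.

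Let $A_n$ be the union of the intervals assigned to basis $n$. Both endpoints of $I_j$ increase with $j$, so $A_n$ is a disjoint union of at most $J$ intervals of the form just considered. A basis has only $T$ thresholds, so $|A_n|\le1+o(1)$. There are finitely many possible assignments. Hence one of them has $|A_n|\le1$ for all $n$, and we fix it.

**Covering.** Put $j_0=0$. While $j_{i-1}<J$, proceed as follows.

- Let $C_i$ be a connected component of some $A_n$ that contains $I_{j_{i-1}}$.
- Let $j_i$ be the least $j>j_{i-1}$ such that $j=J$ or $I_j\not\subseteq C_i$.

The right endpoints of the $C_i$ strictly increase, so these components are distinct. Thus $|C_i|\le1$ and $\sum_i|C_i|\le N$.

Put $z_i=\xi_*-\xi_{j_i}$. Then $z_0=\xi_*$, and the last $z_i$ is zero. Since $C_i$ contains both $I_{j_{i-1}}$ and $I_{j_i-1}$,
$$|C_i|+\epsilon\ge\xi_{j_i}-q\xi_{j_{i-1}}+\lambda=qz_{i-1}-z_i .$$
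Multiply by $q^{-i}$ and sum over $i$. The right side telescopes, and the weights decrease, so
$$\frac{\lambda}{q-1}=z_0\le\sum_iq^{-i}(|C_i|+\epsilon)\le\frac{1-q^{-N}+\epsilon}{q-1}.$$
Letting $J\to\infty$ and then $\lambda\to\lambda'$ gives $\lambda'\le1-q^{-N}$. ∎

## Appendix E: Proof of Theorem 4

**Upper bounds.** One basis with $h_t=r_t=d_t=\alpha2^{-t}$ has $\mathcal E\le4\alpha^24^{-T}+\mathbb E[X^2;X\ge2\alpha]$. Take $\alpha=\sigma(T\ln4)^{1/\kappa}$ under (L), and $\alpha=4^{T/p}$ under (H).

For the lower bounds, consider neurons with $\mathcal E\le2D^{\rm mbe}_{N,T}$ and $T$ large.

**Small inputs force $\mathcal E=\Omega(\alpha^24^{-T})$.** Put $\delta=(8\mathcal E/f(2))^{1/2}$. By the upper bounds, $\delta\le2^{-\eta T}$ for a fixed $\eta\in(0,1)$. Lemma 1 shows that some basis resolves a length at least $1/(2N)$ in $[0,1]$.

Let its thresholds be $\alpha a^t$, and let $t_0$ be the first step with $\alpha a^{t_0}\le2$. Such a step exists, because inputs in $[0,2]$ are silent until then. By (2),
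$$\frac1{2N}\le\ell_{t_0}\le2^{T-t_0}\delta.\tag{7}$$
In particular, $T-t_0\ge j:=\lceil\eta T/2\rceil$.

We claim that $(2a)^{t_0}\ge c_1:=(16N)^{-2/\eta}$. This is clear if $a\ge\frac12$. Otherwise, (2) and (3) give
$$\frac1{2N}\le2^j\ell_{t_0+j}\le2^j\big(4a^j+(T+1)\delta\big)=4(2a)^j+o(1).$$
So $(2a)^j\ge1/(16N)$, and the claim follows from $t_0\le2j/\eta$.

Now $2\ge\alpha a^{t_0}\ge c_1\alpha2^{-t_0}$. By (7), $\delta\ge c_1\alpha2^{-T}/(4N)$, which is the required bound.

**Under (L), $\alpha=\Omega(T^{1/\kappa})$.** A basis with $b_n\le\frac23$ has total reset at most $3\alpha$. It therefore fires at every step when $x\ge4\alpha$.

A basis with $b_n>\frac23$ has $r_{t+1}+r_{t+2}>r_t$. On steps $t,\dots,t+3$, the pattern $0111$ requires $h_{t+3}+r_{t+1}+r_{t+2}<h_t$, while $1000$ requires $h_t<h_{t+3}+r_t$. So at least one of them never occurs. Such a basis has at most $8\cdot15^{T/4}=o(2^{0.98T})$ cells.

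At scale $2^{-0.98T}$, the bases therefore resolve only a length $o(1)$ of $[4\alpha,4\alpha+2]$. Lemma 1 gives
$$\mathcal E\ge\tfrac14\,4^{-0.98T}f(4\alpha+3).$$
Since $\mathcal E=O(T^{2/\kappa}4^{-T})$, we get $\alpha=\Omega(T^{1/\kappa})$. Together with $\mathcal E=\Omega(\alpha^24^{-T})$, this proves the lower bound.

**Under (H).** Every basis fires at every step when $x\ge Z:=1+\alpha T$. Lemma 1 with $R=2Z$ and $\delta=Z$ gives $\mathcal E\ge Z^3f(3Z)/4$. Since $\mathcal E\to0$, we have $Z\to\infty$ and $\mathcal E\ge Z^{2-p+o(1)}$.

We also have $\mathcal E=\Omega(Z^2T^{-2}4^{-T})$. Use the first bound when $Z\le4^{T/p}$, and the second otherwise. Both give $\mathcal E\ge4^{-(1-2/p+o(1))T}$. ∎

## Appendix F: Proof of Theorem 5

**(a)** If the claim fails, some sequence of neurons has $K\le e^{o(T)}$. Take $\gamma=\frac12$. Under (H), $\phi(s)=O(\ln(s+3))$. Induction on $n$ in (5) then gives $S_n\le e^{o(T)}$ for every $n\le N$. This contradicts (4).

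**(b)** The construction uses each power of 3 twice, with a small perturbation. Repeated geometric weights also serve as examples in the subset-sum work cited in Section 2.

Let $T=n+2m$ and $0<\Delta\le\Gamma/2$. Put $w_j=2^j\Delta$ and $g_j=3^j\Gamma$, so that $w_j\le g_j/2$. Let $R_1=w_{n+m}$ and $R_2=g_m/2$.

The first $n$ steps use $h=r=w_{n+m-1},\dots,w_m$, in that order. They leave a potential in $[0,x]$, which is below $w_m$ if $x<R_1$.

Next come rounds $j=m-1,\dots,0$. With $o_j=\sum_{j<i<m}g_i$, round $j$ consists of the two steps
$$(h,r)=(w_j-o_j,\ g_j+w_j),\qquad(h,r)=(-g_j/2-o_j,\ g_j).$$
Let $v$ be the potential before the round plus $o_j$. Let $v'$ be the potential after it plus $o_j+g_j$, so that $v'$ is the $v$ of the next round. The four cases are:

| Range of $v$ | Spikes | $v'$ |
|---|---|---|
| $v<-g_j/2$ | 00 | $v+g_j$ |
| $-g_j/2\le v<w_j$ | 01 | $v$ |
| $w_j\le v<w_j+g_j/2$ | 10 | $v-w_j$ |
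| $v\ge w_j+g_j/2$ | 11 | $v-w_j-g_j$ |

The round maps $[0,w_{j+1})$ into $[0,w_j)$. It maps $[-g_{j+1}/2,g_{j+1}/2)$ into $[-g_j/2,g_j/2)$. It maps any $v\ge g_{j+1}/2$ into $[0,v]$.

The final $v'$ equals $x-\hat x$ for the decoder $\hat x=\sum_tr_ts_t-\sum_{j<m}g_j$. So the absolute error is below $\Delta$ for $x<R_1$, at most $\Gamma/2$ for $x<R_2$, and at most $x$ otherwise. Therefore
$$\mathcal E\le\Delta^2+\Gamma^2\,\mathbb P(X\ge R_1)+\mathbb E[X^2;X\ge R_2].\tag{8}$$

Let $q=p/2$ and $\theta=\log_23>q$. For $\mu\in(0,\frac12)$, put
$$\lambda=\Big(1-\frac1q\Big)\Big(1+\mu\Big(\frac\theta q-1\Big)\Big)>1-\frac2p .$$
Fix $\mu$ small enough that $1-\mu-\lambda>0$. Choose $m=\lfloor\mu T\rfloor$, $\Delta=2^{-\lambda T}$ and $\Gamma=\Delta R_1^q$.

Then $R_1=2^{(1-\mu-\lambda)T+O(1)}\to\infty$, so $\Gamma\ge2\Delta$ for large $T$. Moreover,
$$T^{-1}\log_2R_2\to\mu\theta-\lambda+q(1-\mu-\lambda)=\frac{\lambda}{q-1}.$$
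All three terms of (8) are therefore $4^{-(\lambda+o(1))T}$. ∎
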